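\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Stable recovery implies fast recovery:\\ a restarted Bregman-Kaczmarz method without a dual error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

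\begin{document}
\maketitle

\begin{abstract}
Linear rates for Bregman-Kaczmarz methods, which minimize a strongly convex function subject to a linear system, rest on a Polyak-{\L}ojasiewicz (PL) inequality for the dual function. Its constant $\gamma$ can be huge or infinite even if the solution depends stably on the right-hand side. We show that this stability alone determines how hard the problem is. If perturbations of size $\delta$ of the given right-hand side move the solution by at most $H\delta$, then a new restart scheme for the accelerated method reaches accuracy $\eps$ in $\mathcal{O}(H\log^2(1/\eps))$ block steps, up to the normalization of the matrix. The objective is an arbitrary strongly convex function. If the PL inequality does hold, the convergence is linear, with $H\log(2+\gamma/H^2)$ in place of the usual factor $\sqrt\gamma$. We also give a parameter-free version and an extension to semialgebraic regularizers that are merely convex. Finally, we prove that the bounds are optimal among deterministic proximal methods, up to the logarithm of the condition number. In particular, the squared logarithm cannot be improved.
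\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:PB}
\min_{x\in\RR^n} f(x)\quad\text{subject to}\quad \A x=b,
\end{equation}
where $\A\in\RR^{m\times n}$ is nonzero, $b$ lies in its range $\Rcal(\A)$, and $f:\RR^n\to\RR$ is $1$-strongly convex and possibly nonsmooth. The rows of $\A$ are divided into $M$ blocks $\A_{(i)}$, and each step of a method may use one block. The standard objectives are $f=\lambda R+\frac12\|\cdot\|^2$, where $R$ is the $\ell_1$-norm, a group norm, the nuclear norm or the total variation.

Let $x(b')$ be the solution for the right-hand side $b'\in\Rcal(\A)$, and let $\hat x=x(b)$. In inverse problems one chooses $f$ in order to have \emph{stable recovery},
\begin{equation}\label{eq:stable}
\|x(b')-\hat x\|\le H\,\|b'-b\| .
\end{equation}
The number $H\|\A\|$ is the condition number of the problem. If $\A$ is invertible, it is the usual condition number, which also determines the cost of solving the system iteratively. We ask whether it determines the cost of solving~\eqref{eq:PB} for a general $f$. The difficulty is that Bregman methods iterate on the Lagrange multiplier, about which~\eqref{eq:stable} says nothing. We show that the answer is nevertheless yes, at the price of one additional logarithm, and that this price has to be paid.

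\subsection{Related work}
The Bregman-Kaczmarz method~\cite{LSW,SL} extends the randomized Kaczmarz method~\cite{SV} to~\eqref{eq:PB}. It is coordinate descent on the dual function $\Psi$, and it converges linearly under the PL inequality
\begin{equation}\label{eq:PL}
\Psi(y)-\min\Psi\le\gamma\,\|\nabla\Psi(y)\|^2\qquad\text{for all }y\in\RR^m .
\end{equation}
This inequality is known under calmness, growth and linear regularity assumptions on $\partial f$~\cite{SLTW}. Our starting point is the work of Tondji, Necoara and Lorenz~\cite{TNL}. They introduce the accelerated block method ARBK and restart it in the manner of~\cite{FQ}, with periods of order $M\max_i\|\A_{(i)}\|\sqrt\gamma$.\footnote{In the restart analysis of~\cite{TNL} the letter $\gamma$ plays the role of the quadratic growth modulus. We have converted to the normalization~\eqref{eq:PL}.} For the sparse objective $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ the available constant~\cite{LY,SL} is
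\begin{equation}\label{eq:gamma}
\gamma=\frac{1}{\tilde\sigma_{\min}^2(\A)}\Big(1+\frac{2\lambda}{|\hat x|_{\min}}\Big).
\end{equation}
Here $\tilde\sigma_{\min}(\A)$ is the smallest positive singular value of any column submatrix, and $|\hat x|_{\min}$ is the smallest modulus of a nonzero entry of $\hat x$. The experiments in~\cite{TNL} show plateaus for large $\lambda$, and the authors point out that the restart period is hard to estimate. Stagnation of this kind is also familiar from the linearized Bregman method~\cite{OMDY}.

A link between recovery guarantees and computational cost was established in~\cite{RBA,Col,ACN}. These results use (approximate) sharpness of the primal problem, a growth condition on the objective. Linear growth implies stable recovery, but it already fails for the minimum norm solution of an underdetermined system. Nghia, Pham and Vo~\cite{NPV} characterized stable recovery for general convex regularizers and showed that it also occurs at non-sharp solutions of group sparsity problems. Linear rates for primal-dual methods~\cite{AFC,AHLL} use error bounds for the whole optimality system, including the multipliers. For linear programs, Cole, Hertrich, Tao and V\'egh~\cite{CHTV} obtained a first-order method whose cost is polynomial in a circuit imbalance measure of $\A$ and polylogarithmic in the other data. Their method fixes variables and is tied to the coordinate structure. We know of no earlier polylogarithmic bound that assumes only~\eqref{eq:stable}, even for $M=1$.

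Our algorithm is assembled from known parts. Its subproblems have the form of those in Rockafellar's proximal method of multipliers~\cite{Roc76}, and we solve them by the accelerated coordinate descent method of~\cite{AQRY,NS}. Geometrically decreasing smoothing appears in~\cite{AZH}, and geometrically increasing regularization is used in~\cite{AZ,LOZ} to make gradients small. The search over unknown parameters is a grid search similar to~\cite{ACN}. What drives our result is the way the two regularizations are coupled, which makes an \emph{indefinite} quadratic form decrease. The lower bound combines a resisting oracle~\cite{Nem} with an averaging argument over poles in the tradition of Newman~\cite{New}.

\subsection{Contributions}
Put $S=\sum_{i=1}^M\|\A_{(i)}\|$, $\bar M=M\log_2(2M)$ and $\Delta=f(\hat x)-\min f$. Let $\delta_0$ be the initial residual, and let $\gamma=\infty$ if~\eqref{eq:PL} fails.
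\begin{enumerate}
\item Under~\eqref{eq:stable} alone, our method finds $x$ with $\|x-\hat x\|\le\eps$ in an expected number of
\begin{equation}\label{eq:main}
\mathcal{O}\Big((SH+\bar M)\,\log\Big(2+\min\Big\{\frac{\gamma}{H^2},\frac{\Delta}{\eps^2}\Big\}\Big)\,\log\Big(2+\frac{H\delta_0}{\eps}\Big)\Big)
\end{equation}
block steps (Theorem~\ref{thm:fixed}). For the standard objectives, a step uses the same shrinkage operator as ARBK.
\item A parameter-free version loses only iterated logarithms. It needs no assumption at all, and it adapts to the modulus of continuity of $x(\cdot)$ at $b$ (Theorem~\ref{thm:free}).
\item For convex semialgebraic regularizers, with no strong convexity, stable recovery in the sense of~\cite{NPV} implies recovery in $\log^{2+o(1)}(1/\eps)$ steps (Theorem~\ref{thm:convex}).
\item For $M=1$ and condition number $\kappa$, no deterministic proximal method improves on~\eqref{eq:main} by more than a factor $\mathcal{O}(\log\kappa)$, once $\gamma$ and $1/\eps$ exceed fixed powers of $\kappa$. Methods that access a general $f$ only through $\nabla f^*$, like those of~\cite{TNL}, need a power of $1/\eps$ steps (Corollary~\ref{cor:lower}).
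\end{enumerate}

\subsection{Outline}
Section~\ref{sec:notions} fixes notation and compares stable recovery with the PL inequality. The method is stated in Section~\ref{sec:method} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Notation and basic notions}\label{sec:notions}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\A^\dagger$ for the pseudoinverse, and $t_+=\max\{t,0\}$. The $i$-th block of $y\in\RR^m$ is $y_{(i)}=\mathbf U_i^\top y$. Note that $\|\A\|\le S$. The letter $C$ denotes absolute constants, whose value may change from line to line.

\subsection{Basic notions}
The following facts are standard~\cite{Roc70}. The conjugate of a $\mu$-strongly convex function has a $1/\mu$-Lipschitz gradient, and $x=\nabla f^*(d)$ is equivalent to $d\in\partial f(x)$. The dual function of~\eqref{eq:PB} and its gradient are
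\[
\Psi(y)=f^*(\A^\top y)-\scp by,\qquad \nabla\Psi(y)=\A\nabla f^*(\A^\top y)-b .
\]
Since $f$ is finite, $\Psi$ has a minimizer $\hat y$, with $\A^\top\hat y\in\partial f(\hat x)$ and $\hat\Psi:=\Psi(\hat y)=-f(\hat x)$. In particular $\Delta=\Psi(0)-\hat\Psi$. For $x=\nabla f^*(\A^\top y)$ we have
\begin{equation}\label{eq:basic}
x=x\big(b+\nabla\Psi(y)\big),\qquad
\Psi(y)-\hat\Psi=f(\hat x)-f(x)-\scp{\A^\top y}{\hat x-x}\ge\tfrac12\|x-\hat x\|^2 .
\end{equation}
The first identity says that every Bregman iterate is the exact solution for a perturbed right-hand side. We put $\delta_0=\|\nabla\Psi(0)\|$ and assume $\delta_0>0$.

\subsection{Stable recovery and the PL inequality}
\begin{definition}
The \emph{recovery modulus} of~\eqref{eq:PB} is
\[
\omega(\delta)=\sup\big\{\|x(b')-\hat x\| : b'\in\Rcal(\A),\ \|b'-b\|\le\delta\big\}.
\]
\end{definition}
This quantity belongs to the single instance $(f,\A,b)$. It involves neither multipliers nor perturbations of $f$.

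\begin{lemma}\label{lem:omega}
We have $\delta/\|\A\|\le\omega(\delta)<\infty$, and $\omega(\delta)=\mathcal{O}(\sqrt\delta)$ as $\delta\to0$. If~\eqref{eq:PL} holds, then $\omega(\delta)\le\sqrt{2\gamma}\,\delta$.
\end{lemma}
\begin{proof}
The lower bound follows from $\A(x(b')-\hat x)=b'-b$. Strong convexity and optimality of $x(b')$ give
\[
\tfrac12\|x(b')-\hat x\|^2\le f\big(\hat x+\A^\dagger(b'-b)\big)-f(\hat x)-\scp{\hat y}{b'-b}.
\]
As $f$ is Lipschitz on bounded sets, $\omega$ is finite and $\mathcal{O}(\sqrt\delta)$. Every $x(b')$ has the form $\nabla f^*(\A^\top y)$, so the last claim follows from~\eqref{eq:basic}.
\end{proof}

\begin{example}\label{ex:gap}
There is no bound on $\gamma$ in terms of $H$.
\begin{enumerate}
\item[(a)] Let $f(x)=|x_1|^{3/2}+\frac12\|x\|^2$ on $\RR^2$, $\A=(1,0)$ and $b=0$. Then $\omega(\delta)=\delta$. The solution is not sharp, and $\gamma=\infty$ because $\Psi(y)$ is of order $|y|^3$ near $0$.
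\item[(b)] For the sparse objective with $\A=1$ and $b>0$ we have $\omega(\delta)=\delta$, while $y=0$ in~\eqref{eq:PL} shows that $\gamma\ge\lambda/b$.
\item[(c)] For the sparse objective and any $\A$, inequality~\eqref{eq:stable} holds with $H=1/\tilde\sigma_{\min}(\A)$. Indeed, $x(\cdot)$ is continuous, and on the convex set of all $b'$ for which $x(b')$ has a given sign pattern, with support $I$, we have $x(b')_I=\A_I^\dagger b'+\mathrm{const}$. Thus the second factor in~\eqref{eq:gamma} is absent from $H$.
\end{enumerate}
\end{example}

The first factor in~\eqref{eq:gamma} is absent as well in the usual setting of compressed sensing. The argument is of a standard type, cf.~\cite{LY,Woj}.

\begin{example}\label{ex:cs}
Let $R$ be the $\ell_1$-norm, a group norm with disjoint groups, or the nuclear norm, and let $R\le G\|\cdot\|$. Let $b=\A x^\dagger$, where $x^\dagger$ has sparsity, group sparsity or rank at most $s$. Then $R(x^\dagger+u)\ge R(x^\dagger)+R(u)-3\sqrt s\|u\|$ for all $u$. Take $f=\lambda R+\frac12\|\cdot\|^2$ with $\lambda\ge\|x^\dagger\|/\sqrt s$, and assume
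\begin{equation}\label{eq:RE}
\|u\|\le R(u)/(8\sqrt s)+\beta\|\A u\|\qquad\text{for all }u .
\end{equation}
Put $u=x(b')-x^\dagger$ and let $z=\A^\dagger\A u$, an orthogonal projection of $u$. From $f(x^\dagger+u)\le f(x^\dagger+z)$ we get $R(x^\dagger+u)-R(x^\dagger+z)\le\sqrt s\|u\|$, hence $R(u)\le4\sqrt s\|u\|+R(z)$. By~\eqref{eq:RE}, $\hat x=x^\dagger$ and~\eqref{eq:stable} holds with
\[
H=2\beta+G\|\A^\dagger\|/(4\sqrt s).
\]
For the $\ell_1$-norm and a standard Gaussian matrix, \eqref{eq:RE} holds with high probability for $\beta=4/\sqrt m$ and $s$ a small multiple of $m/\log n$~\cite[Theorem 1]{RWY}. If $n\ge2m$ and the blocks are single rows, this gives $SH=\mathcal{O}(\sqrt{mn\log n})$ with high probability, however large $\lambda$ is.
\end{example}

\section{Coordinate descent and the restarted Bregman-Kaczmarz method}\label{sec:method}
At each restart we change the problem slightly. For a primal center $\bar x$, a dual center $c$ and $\tau,\rho>0$ define
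\begin{equation}\label{eq:Phi}
f_\tau(x)=f(x)+\frac\tau2\|x-\bar x\|^2,\qquad
\Phi(y)=f_\tau^*(\A^\top y)-\scp by+\frac1{2\rho}\|y-c\|^2 .
\end{equation}
The function $\Phi$ is $1/\rho$-strongly convex, and its gradient has the block Lipschitz constants $\Lambda_i=\|\A_{(i)}\|^2/(1+\tau)+1/\rho$. Evaluating $\nabla f_\tau^*$ is one proximal step for $f$. If $f=\lambda R+\frac12\|\cdot\|^2$ with $R$ positively homogeneous, then
\[
\nabla f_\tau^*(d)=\nabla f^*(d+\tau\bar x)/(1+\tau),
\]
so that no new operator is needed. Algorithm~\ref{alg:inner} is a variant of ARBK for~\eqref{eq:Phi}, with the sampling and the step sizes of~\cite{AQRY,NS}.

\begin{algorithm}[ht]
\caption{Regularized ARBK, $\textsc{Stage}(\tau,\bar x;\rho,c;y)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE set $\Sigma=\sum_i\sqrt{\Lambda_i}$, \ $p_i=\sqrt{\Lambda_i}/\Sigma$, \ $K=\lceil10\sqrt\rho\,\Sigma\rceil$, \ $z=y$
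\FOR{$k=0,\dots,K-1$}
\STATE set $\theta=2/(k+2)$ and $v=(1-\theta)y+\theta z$, and draw $i$ with probability $p_i$
\STATE $g=\A_{(i)}\nabla f_\tau^*(\A^\top v)-b_{(i)}+(v_{(i)}-c_{(i)})/\rho$
\STATE $y=v-\mathbf U_ig/\Lambda_i$, \quad $z=z-\mathbf U_ig/(\theta\Sigma^2p_i)$
\ENDFOR
\RETURN $y$
\end{algorithmic}
\end{algorithm}

If $\A^\top y$ and $\A^\top z$ are stored, an iteration needs one product with $\A_{(i)}$, one with $\A_{(i)}^\top$, one proximal step and $\mathcal{O}(m+n)$ further operations. We call this a \emph{block step}. An evaluation of $\Psi$ and $\nabla\Psi$ is counted as $M$ block steps.

A \emph{sweep}, Algorithm~\ref{alg:sweep}, starts with large values of $\tau$ and $\rho$ and halves both at each restart. Their ratio $\rho/\tau=N^2$ and the primal center stay fixed, while the dual center follows the iterates. The length of a stage is bounded in terms of the ratio, no matter how large $\tau$ is. The parameters are an integer $L\ge1$ and a number $N\ge1/S$.

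\begin{algorithm}[ht]
\caption{$\textsc{Sweep}(\bar x,\bar y,N,L)$}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE set $y_{-1}=y_0=\bar y$ and $J=L+1+\lceil2\log_2(NS)\rceil$
\FOR{$j=1,\dots,J$}
\STATE $\tau_j=2^{L+1-j}$, \quad $\rho_j=N^2\tau_j$
\STATE $y_j=\textsc{Stage}\big(\tau_j,\bar x;\ \rho_j,y_{j-1};\ y_{j-1}+\frac12(y_{j-1}-y_{j-2})\big)$
\ENDFOR
\RETURN $y_J$
\end{algorithmic}
\end{algorithm}

The complete method is Algorithm~\ref{alg:outer}. Each round repeats sweeps until the bound on the residual has been halved. As in the conditional restart of~\cite{FQ,TNL}, the dual starting point is replaced only if $\Psi$ does not increase.

\begin{algorithm}[ht]
\caption{Swept ARBK}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an infinite list of pairs $(N,L)$
\STATE set $y^0=\bar y^0=0$, \ $x^0=\nabla f^*(0)$ and $\delta_t=2^{-t}\delta_0$
\FOR{$t=0,1,2,\dots$}
\STATE go through the list from its beginning, computing $y^{t+1}=\textsc{Sweep}(x^t,\bar y^t,N,L)$ for each pair, until $\|\nabla\Psi(y^{t+1})\|\le\delta_{t+1}$
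\STATE $x^{t+1}=\nabla f^*(\A^\top y^{t+1})$
\STATE $\bar y^{t+1}=y^{t+1}$ if $\Psi(y^{t+1})\le\Psi(\bar y^t)$, and $\bar y^{t+1}=\bar y^t$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

By construction and~\eqref{eq:basic}, for any list and any outcome of the random choices,
\begin{equation}\label{eq:inv}
\|\A x^t-b\|\le\delta_t,\qquad\|x^t-\hat x\|\le\omega(\delta_t),\qquad
\Psi(\bar y^t)-\hat\Psi\le\min\{\Delta,\gamma\delta_t^2\}.
\end{equation}

\begin{remark}
Here is the idea of the analysis. Suppose that the stages are solved exactly, with primal solutions $x_j$. We will see that
\[
N^2\|\A x_j-b\|^2-\|x_j-\bar x\|^2
\]
does not increase with $j$. So the residual can grow only if $x_j$ moves away from $\bar x$. Stable recovery says in turn that $x_j$ can move away only if the residual grows. For $N$ a large multiple of $H$, the two statements together keep the residual small during the whole sweep, regardless of its length and of how far the multiplier travels.
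\end{remark}

\section{Convergence analysis}\label{sec:conv}
We first recall the rate of the inner method~\cite{AQRY,NS}, with its short proof.

\begin{lemma}\label{lem:inner}
Let $\tilde y$ be the minimizer of $\Phi$. If Algorithm~\ref{alg:inner} starts at $y^{\rm in}$ and returns $y^{\rm out}$, then $\EE\|y^{\rm out}-\tilde y\|^2\le\frac1{25}\|y^{\rm in}-\tilde y\|^2$.
\end{lemma}
\begin{proof}
Consider one iteration $(y,z)\mapsto(y^+,z^+)$ and put $Q=\frac{1}{2\Sigma^2}\sum_i\|\nabla_{(i)}\Phi(v)\|^2/p_i$. Since $\Lambda_i=p_i^2\Sigma^2$, the descent lemma gives $\EE\,\Phi(y^+)\le\Phi(v)-Q$. Moreover,
\[
\tfrac{\theta^2\Sigma^2}2\,\EE\|z^+-\tilde y\|^2=\tfrac{\theta^2\Sigma^2}2\|z-\tilde y\|^2+\theta\scp{\nabla\Phi(v)}{\tilde y-z}+Q .
\]
We add the two relations and use $\theta(\tilde y-z)=(1-\theta)y+\theta\tilde y-v$ and convexity. This gives
\[
\EE\big[\Phi(y^+)-\Phi(\tilde y)+\tfrac{\theta^2\Sigma^2}2\|z^+-\tilde y\|^2\big]
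\le(1-\theta)\big(\Phi(y)-\Phi(\tilde y)\big)+\tfrac{\theta^2\Sigma^2}2\|z-\tilde y\|^2 .
\]
After division by $\theta^2$ these inequalities telescope, because $(1-\theta)/\theta^2=k(k+2)/4\le(k+1)^2/4$. Hence $\EE\,\Phi(y^{\rm out})-\Phi(\tilde y)\le2\Sigma^2\|y^{\rm in}-\tilde y\|^2/(K+1)^2$. By strong convexity the claim holds with the factor $4\rho\Sigma^2/(K+1)^2\le1/25$.
\end{proof}

\subsection{Analysis of one sweep}
\begin{lemma}\label{lem:cost}
A sweep, together with the subsequent test, takes at most $C(NS+\bar M)L$ block steps.
\end{lemma}
\begin{proof}
In stage $j$ we have $\sqrt{\rho_j}\,\Sigma\le M+NS\min\{1,\sqrt{\tau_j}\}$. Since $\sum_j\min\{1,\sqrt{\tau_j}\}\le L+4$, the sweep takes at most $11MJ+10NS(L+4)$ steps. It remains to note that $M\log_2(NS)\le M\log_2M+M\log_2(1+NS/M)\le\bar M+2NS$.
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}\label{lem:sweep}
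Let $\delta,H>0$ satisfy $\omega(\delta)\le H\delta$. Assume that
\[
\|\bar x-\hat x\|\le H\delta,\qquad\Psi(\bar y)-\hat\Psi\le2^LH^2\delta^2,\qquad N\ge20H .
\]
Then the output of Algorithm~\ref{alg:sweep} satisfies $\|\nabla\Psi(y_J)\|\le\delta/2$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Put $\Omega=H\delta$. Lemma~\ref{lem:omega} gives $NS\ge1$. Let $\tilde y_j$ be the exact minimizer of $\Phi$ in stage $j$, and define
\[
x_j=\nabla f_{\tau_j}^*(\A^\top\tilde y_j),\qquad u_j=x_j-\bar x,\qquad r_j=\A x_j-b,\qquad w_j=(y_j-\tilde y_j)/\rho_j .
\]
The vectors $x_j,u_j,r_j$ are determined by the stages before $j$. We write $\EE_j$ for the expectation conditional on those stages. The optimality conditions are
\begin{equation}\label{eq:opt}
\tilde y_j=y_{j-1}-\rho_jr_j,\qquad \A^\top\tilde y_j-\tau_ju_j\in\partial f(x_j).
\end{equation}

\emph{Step 1: the use of stability.} By~\eqref{eq:opt}, $x_j$ minimizes $f+\frac{\tau_j}2\|\cdot-\bar x\|^2$ on $\{x:\A x=b+r_j\}$. The point $x(b+r_j)$ minimizes $f$ on the same set. Comparing the two gives $\|u_j\|\le\|x(b+r_j)-\bar x\|$. Therefore
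\begin{equation}\label{eq:trap}
\|r_j\|\le\delta\quad\Longrightarrow\quad\|u_j\|\le2\Omega .
\end{equation}

\emph{Step 2: the first stage.} By~\eqref{eq:opt}, $x_1$ minimizes
\[
f(x)-\scp{\bar y}{\A x-b}+\tfrac{\tau_1}2\|x-\bar x\|^2+\tfrac{\rho_1}2\|\A x-b\|^2 .
\]
The sum of the first two terms is always at least $-\Psi(\bar y)$, and it equals $-\hat\Psi$ at $\hat x$. Comparison with $\hat x$ gives $\rho_1\|r_1\|^2\le2(\Psi(\bar y)-\hat\Psi)+\tau_1\Omega^2\le3\tau_1\Omega^2$. The stage starts at $y_0=\tilde y_1+\rho_1r_1$, so by Lemma~\ref{lem:inner}
\begin{equation}\label{eq:first}
\|r_1\|^2+10\,\EE\|w_1\|^2\le\tfrac75\|r_1\|^2\le4.2\,\Omega^2/N^2 .
\end{equation}

\emph{Step 3: two consecutive stages.} Let $j\ge2$, and put $r'=r_j-r_{j-1}$ and $u'=u_j-u_{j-1}$, so that $\A u'=r'$. Monotonicity of $\partial f$, \eqref{eq:opt} and $\tau_{j-1}=2\tau_j$ give
\[
\scp{\tilde y_j-\tilde y_{j-1}}{r'}\ge\scp{\tau_ju_j-\tau_{j-1}u_{j-1}}{u'}=\tau_j\big(\|u'\|^2-\scp{u_{j-1}}{u'}\big).
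\]
Also $\tilde y_j-\tilde y_{j-1}=\rho_j(2w_{j-1}-r_j)$. With $e_j=2\scp{u_{j-1}}{u'}-2\|u'\|^2$ we obtain
\[
\|r_j\|^2-\|r_{j-1}\|^2+\|r'\|^2=2\scp{r_j}{r'}\le4\scp{w_{j-1}}{r'}+e_j/N^2 .
\]
Since $4\scp{w_{j-1}}{r'}\le8\|w_{j-1}\|^2+\frac12\|r'\|^2$, it follows that
\begin{equation}\label{eq:r}
\|r_j\|^2+\tfrac12\|r'\|^2\le\|r_{j-1}\|^2+8\|w_{j-1}\|^2+e_j/N^2 .
\end{equation}
Next, $\frac12(y_{j-1}-y_{j-2})=\rho_j(w_{j-1}-r_{j-1})$ and $y_{j-1}-\tilde y_j=\rho_jr_j$. Hence stage $j$ starts at $\tilde y_j+\rho_j(r'+w_{j-1})$, and Lemma~\ref{lem:inner} yields
\[
10\,\EE_j\|w_j\|^2\le\tfrac25\|r'+w_{j-1}\|^2\le\tfrac12\|r'\|^2+2\|w_{j-1}\|^2 .
\]
Adding this to~\eqref{eq:r}, we arrive at
\begin{equation}\label{eq:rw}
\|r_j\|^2+10\,\EE_j\|w_j\|^2\le\|r_{j-1}\|^2+10\|w_{j-1}\|^2+e_j/N^2 .
\end{equation}

\emph{Step 4: the terms $e_j$ telescope.} We have both
\[
e_j=\|u_j\|^2-\|u_{j-1}\|^2-3\|u'\|^2\qquad\text{and}\qquad e_j\le\tfrac12\|u_{j-1}\|^2 .
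\]
If $\|u_{j-1}\|\le2\Omega$, these imply
\[
e_j\le\min\{\|u_j\|^2,6\Omega^2\}-\|u_{j-1}\|^2=(6\Omega^2-\|u_{j-1}\|^2)_+-(6\Omega^2-\|u_j\|^2)_+ .
\]
Define the nonnegative random variables
\[
Z_j=\|r_j\|^2+10\|w_j\|^2+(6\Omega^2-\|u_j\|^2)_+/N^2 .
\]
By~\eqref{eq:trap} and~\eqref{eq:rw}, $\EE_jZ_j\le Z_{j-1}$ whenever $Z_{j-1}\le\delta^2$. So the sequence $Z_j$, stopped when it first exceeds $\delta^2/9$, is a supermartingale. By~\eqref{eq:first}, $\EE Z_1\le10.2\,\Omega^2/N^2\le\delta^2/36$. Markov's inequality for the stopped sequence shows that $Z_J\le\delta^2/9$ with probability at least $3/4$.

\emph{Step 5: return to the original problem.} Assume $Z_J\le\delta^2/9$. By~\eqref{eq:opt}, $x_J=\nabla f^*(\A^\top\tilde y_J-\tau_Ju_J)$. The choice of $J$ gives $S^2\rho_J\le1$ and $S\tau_J\le1/(N^2S)\le1/N$. As $\nabla f^*$ is $1$-Lipschitz, we conclude with~\eqref{eq:trap} that
\[
\|\nabla\Psi(y_J)\|\le\|r_J\|+S^2\rho_J\|w_J\|+S\tau_J\|u_J\|
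\le\sqrt{1.1\,Z_J}+\frac{2\Omega}N\le0.35\,\delta+0.1\,\delta<\frac\delta2 .\qedhere
\]
\end{proof}

\subsection{Convergence results under stable recovery}
\begin{theorem}\label{thm:fixed}
Consider~\eqref{eq:PB} with a $1$-strongly convex $f$. Let $\eps,H>0$ and assume that $\omega(\delta)\le H\delta$ for $\eps/H\le\delta\le\max\{\delta_0,\eps/H\}$. Run Algorithm~\ref{alg:outer} with all pairs equal to $(20H,L)$, where $L$ is an integer with
\[
L\ge\log_2\big(2+\min\{\gamma/H^2,\ \Delta/\eps^2\}\big).
\]
Let $T\ge0$ be the least integer with $H\delta_T\le\eps$. Then $\|x^T-\hat x\|\le\eps$, and the expected number of block steps needed to compute $x^T$ is at most
\[
C\,(SH+\bar M)\,L\,T .
\]
\end{theorem}
\begin{proof}
For $t<T$ we have $H\delta_t>\eps$, so $\min\{\Delta,\gamma\delta_t^2\}\le2^LH^2\delta_t^2$. By~\eqref{eq:inv}, Lemma~\ref{lem:sweep} applies with $\delta=\delta_t$ to every sweep of round $t$, conditionally on the past. The round therefore takes at most $4/3$ sweeps on average, and Lemma~\ref{lem:cost} gives the cost. Finally, $\|x^T-\hat x\|\le\omega(\delta_T)\le\omega(\eps/H)\le\eps$.
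\end{proof}

\begin{remark}
The smallest admissible $L$ gives~\eqref{eq:main}. If $\gamma<\infty$, then $L$ can be chosen independently of $\eps$ and the convergence is linear. By Lemma~\ref{lem:omega} we may then take $H\le\sqrt{2\gamma}$, and
\[
SH\log(2+\gamma/H^2)\le C\,M\max_i\|\A_{(i)}\|\sqrt\gamma .
\]
Thus the leading term is never of larger order than for the optimally restarted method of~\cite{TNL}, and the factor $\sqrt{\gamma/H^2}$ has been replaced by its logarithm. For the sparse objective, the ratio $\lambda/|\hat x|_{\min}$ now enters only logarithmically, by Example~\ref{ex:gap}(c). In the setting of Example~\ref{ex:cs} the same is true of $\tilde\sigma_{\min}(\A)$.
\end{remark}

\subsection{Parameter-free restart}
The \emph{universal list} consists of the levels $q=0,1,2,\dots$ in this order. Level $q$ contains the pairs
\begin{equation}\label{eq:list}
L=2^p,\qquad N=\frac{2^q}{2^p(p+1)^2}\cdot\frac{\bar M}S,\qquad\text{for all integers $p\ge0$ with }2^p(p+1)^2\le2^q .
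\end{equation}
It depends only on $M$ and on the norms of the blocks.

\begin{theorem}\label{thm:free}
Consider~\eqref{eq:PB} with any $1$-strongly convex $f$, and run Algorithm~\ref{alg:outer} with the universal list. For $t\ge0$ let $H_t$ be any number with $\omega(\delta_t)\le H_t\delta_t$, and put
\[
L_t=\Big\lceil\log_2\Big(2+\frac{\min\{\Delta,\gamma\delta_t^2\}}{H_t^2\delta_t^2}\Big)\Big\rceil .
\]
Then the expected number of block steps in round $t$ is at most $C(SH_t+\bar M)L_t\log^2(2L_t)$.
\end{theorem}
\begin{proof}
All pairs in~\eqref{eq:list} satisfy $NS\ge\bar M$. By Lemma~\ref{lem:cost}, level $q$ costs at most $C\sum_p2^q\bar M/(p+1)^2\le C2^q\bar M$ steps. Choose $p$ with $L_t\le2^p<2L_t$, and let $q_0$ be the least integer with
\[
2^{q_0}\bar M\ge2^p(p+1)^2\max\{\bar M,20SH_t\}.
\]
By~\eqref{eq:inv}, every level $q\ge q_0$ contains a pair to which Lemma~\ref{lem:sweep} applies. Hence level $q_0+i$ is entered with probability at most $4^{-i}$. The expected cost is at most $C2^{q_0}\bar M\big(1+\sum_{i\ge0}2^i4^{-i}\big)$, which is the claim.
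\end{proof}

\begin{remark}
Under~\eqref{eq:stable} we recover Theorem~\ref{thm:fixed} up to the factor $\log^2(2L)$, which does not depend on $\eps$ if $\gamma<\infty$. If only $\omega(\delta)=\mathcal{O}(\delta^\alpha)$ with $0<\alpha<1$, the same algorithm reaches accuracy $\eps$ in $\mathcal{O}(\eps^{-(1-\alpha)/\alpha})$ steps, up to logarithms. By Lemma~\ref{lem:omega} the value $\alpha=1/2$ is always admissible. It corresponds to the rate $\mathcal{O}(1/k^2)$ for the squared error of ARBK in~\cite{TNL}.
\end{remark}

\subsection{Regularizers that are not strongly convex}
Since $\lambda$ enters our bounds only through a logarithm, we can afford to make it very large. Let $R:\RR^n\to\RR$ be convex with $R\ge R(0)=0$, let $b\ne0$, and consider
\begin{equation}\label{eq:BP}
\min_x R(x)\quad\text{subject to}\quad\A x=b .
\end{equation}
Let $V(b')$ be the optimal value for the right-hand side $b'\in\Rcal(\A)$. The set of all solutions for all right-hand sides is $\Mcal=\{x:R(x)=V(\A x)\}=\partial R^*(\Rcal(\A^\top))$.

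In~\cite{NPV} a solution $x^\dagger$ is called \emph{stably recoverable} if Tikhonov regularization, with noise level $\delta$ and a parameter proportional to $\delta$, has error $\mathcal{O}(\delta)$. Such a solution is unique. By~\cite[Theorem 3.3]{NPV}, the property holds if and only if the tangent cone of $\Mcal$ at $x^\dagger$ meets $\ker\A$ only in $0$. By compactness of the unit sphere, this means that for some $H$
\begin{equation}\label{eq:local}
\|x-x^\dagger\|\le H\|\A x-b\|\qquad\text{for all $x\in\Mcal$ near $x^\dagger$.}
\end{equation}

\begin{theorem}\label{thm:convex}
Assume that $R$ is semialgebraic, that $x^\dagger$ is the unique solution of~\eqref{eq:BP}, and that~\eqref{eq:local} holds. Then there are $p,\eps_0>0$, depending on the instance, with the following property. For $\eps\le\eps_0$ and $\lambda\ge\eps^{-p}$, Algorithm~\ref{alg:outer} with the universal list, applied to $f=\lambda R+\frac12\|\cdot\|^2$, reaches an iterate with $\|x^T-x^\dagger\|\le\eps$ after an expected number of at most
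\[
C\,(SH+\bar M)\,\log\lambda\,(\log\log\lambda)^2\,\log(1/\eps)
\]
block steps.
\end{theorem}
\begin{proof}
By uniqueness, $R$ has no nonzero direction of recession in $\ker\A$. So the sets on which $R(x)$ and $\|\A x\|$ are bounded above are bounded, and the minimum defining $V$ is attained. Being finite and convex, $V$ is continuous on $\Rcal(\A)$. Thus $\{x\in\Mcal:\|\A x-b\|\le\|b\|\}$ is compact, and we let $B$ bound the norms of its elements. By compactness and uniqueness there is $\bar\delta\in(0,\|b\|]$ such that~\eqref{eq:local} holds for all $x\in\Mcal$ with $\|\A x-b\|\le\bar\delta$.

On the compact set $\{x:\|x\|\le B,\ \|\A x-b\|\le\bar\delta\}$ consider the continuous semialgebraic functions
\[
g(x)=R(x)-V(\A x),\qquad h(x)=\big(\|x-x^\dagger\|-H\|\A x-b\|\big)_+ .
\]
Both are nonnegative, and $h$ vanishes wherever $g$ does. The {\L}ojasiewicz inequality~\cite[Corollary 2.6.7]{BCR} therefore gives an integer $k\ge1$ and a constant $c$ with $h^k\le cg$ on this set.

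Now let $x(\cdot)$ and $\omega$ refer to $f$, and note that $\delta_0=\|b\|$. For $\|b'-b\|\le\delta_0$, comparison of $x=x(b')$ with a point of $\Mcal$ for the same right-hand side gives $\lambda g(x)+\frac12\|x\|^2\le\frac12B^2$. In particular $\omega(\delta_0)\le2B$. Take $p=k+1$. For small $\eps$ we have $cB^2/(2\lambda)\le(\eps/4)^k$, and hence
\begin{equation}\label{eq:approx}
\|x(b')-x^\dagger\|\le H\|b'-b\|+\eps/4\qquad\text{whenever }\|b'-b\|\le\bar\delta .
\end{equation}
It follows that $\omega(\delta)\le H\delta+\eps/2$ for $\delta\le\bar\delta$.

Let $T$ be the least integer with $H\delta_T\le\eps/2$. For small $\eps$ we have $T\le C\log(1/\eps)$, and~\eqref{eq:approx} gives $\|x^T-x^\dagger\|\le\eps$. For $t<T$ apply Theorem~\ref{thm:free} with $H_t=2H$ if $\delta_t\le\bar\delta$, and with $H_t=2B/\delta_t$ otherwise. In both cases $H_t\delta_t\ge\eps$. Since $\Delta\le\lambda R(x^\dagger)+\frac12\|x^\dagger\|^2$, we get $L_t\le C\log\lambda$ for small $\eps$. The rounds with $\delta_t\le\bar\delta$ thus satisfy the claimed bound. The number of the other rounds and their constants $H_t$ do not depend on $\eps$ or $\lambda$, so their cost is absorbed once $\log(1/\eps)$ is large.
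\end{proof}

The choice $\lambda=\eps^{-\log\log(1/\eps)}$ requires no knowledge of $p$ and gives $\log^{2+o(1)}(1/\eps)$ steps. Group norms, the nuclear norm and isotropic total variation are all semialgebraic, so the theorem covers the non-sharp stably recoverable solutions of~\cite{NPV}.

\section{Lower bounds}\label{sec:lower}
For $M=1$ and invertible $\A$, we can take $H=\|\A^{-1}\|$, and $SH$ is the condition number $\kappa$. In this case even randomized methods need a number of products with $\A$ and $\A^\top$ of order $\kappa\log(1/\eps)$ to reach relative residual $\eps$~\cite[Theorem 1.1]{DEM}. We now show that the additional factor $L$ in Theorem~\ref{thm:fixed} is necessary as well.

A \emph{proximal method} is a deterministic algorithm that knows $\A$ and $b$ completely and accesses $f$ through the oracle
\begin{equation}\label{eq:oracle}
(d,\tau)\ \longmapsto\ \argmin_x\big\{f(x)+\tfrac\tau2\|x\|^2-\scp dx\big\},\qquad d\in\RR^n,\ \tau\ge0 .
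\end{equation}
The oracle also reports the value of $f$ at the minimizer. The queries may be adaptive, and the output is an arbitrary point. For $\tau=0$ the oracle is $\nabla f^*$. For $M=1$, Algorithm~\ref{alg:outer} is a proximal method.

Fix $\kappa\ge2$ and an integer $\ell\ge1$. We use $\ell$ scales $a\in\mathcal A=\{\kappa^{2\ell},\kappa^{2\ell+1},\dots,\kappa^{3\ell-1}\}$ and put $\sigma=\kappa^{4\ell}$. On $\Theta=\mathcal A\times[-\sigma,\sigma]$ define
\[
W(a,s)=\begin{pmatrix}\kappa^2a^2&-\kappa as\\-\kappa as&s^2+a^2\end{pmatrix},\qquad
\varphi(a,s)=\frac{\kappa as}{s^2+a^2}.
\]
For a given first coordinate $u$, the quadratic form of $W$ is minimized by the second coordinate $\varphi u$. Since $\det W=\kappa^2a^4\ge4\sigma^2$ and $\operatorname{tr}W\le2\sigma^2$, we have
\begin{equation}\label{eq:W}
W\succeq I,\qquad|\varphi|\le\kappa/2,\qquad(W^{-1})_{11}\ge(\kappa a)^{-2}\ge\kappa^{-6\ell}.
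\end{equation}
Let $\nu$ be the law of $(a,\sigma\sin\vartheta)$, where $a\in\mathcal A$ and $\vartheta\in[0,2\pi]$ are independent and uniform. Given $\tau_1,\dots,\tau_k\ge0$, let $E_j$ be the space of real functions on $\Theta$ that, for each fixed $a$, have the form
\[
s\mapsto P_a(s)\Big/\prod_{i=1}^j\det\big(W(a,s)+\tau_iI\big)\qquad\text{with a polynomial $P_a$ of degree at most $2j$.}
\]
Then $E_{j-1}\subset E_j$ and $\dim E_j=\ell(2j+1)$. Multiplication by an entry of $(W+\tau_jI)^{-1}$ maps $E_{j-1}$ into $E_j$. The next lemma expresses that each value of $\tau$ helps on only a few scales.

\begin{lemma}\label{lem:rational}
For all $\tau_1,\dots,\tau_k\ge0$,
\[
\dist_{L^2(\nu)}(\varphi,E_k)\ge\kappa^{-3\ell}\exp\big(-18k/(\kappa\ell)\big).
\]
If all $\tau_j$ are zero, the distance is at least $\kappa^{-3\ell}\exp(-3k\kappa^{-2\ell})$.
\end{lemma}
\begin{proof}
Fix $a\in\mathcal A$ and $\psi\in E_k$. For $\tau_j>0$ we have $\det(W+\tau_jI)=\tau_j(s^2+h_j^2)$, where $h_j=h_j(a)>0$ is given by
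\begin{equation}\label{eq:h}
h_j^2=\tau_j+(\kappa^2+1)a^2+\kappa^2a^4/\tau_j .
\end{equation}
For $\tau_j=0$ the determinant does not depend on $s$, and we put $h_j=\infty$. Define $\xi,\eta_j$ by $a=\sigma\sinh\xi$ and $h_j=\sigma\sinh\eta_j$, and let $\alpha=e^{-\xi}$ and $\beta_j=e^{-\eta_j}$.

Substitute $s=\sigma(z-1/z)/(2\mathrm i)$, so that $s=\sigma\sin\vartheta$ for $z=e^{\mathrm i\vartheta}$. Inside the unit disc, the points $s=\pm\mathrm ih_j$ correspond to $z=\pm\beta_j$, and $s=\infty$ corresponds to $z=0$. At $z=0$ the function $\psi$ has a pole of order at most $2\,\#\{j:\tau_j=0\}$. Hence the Blaschke product
\[
B(z)=\prod_{j=1}^k\frac{z^2-\beta_j^2}{1-\beta_j^2z^2}
\]
makes $\psi B$ holomorphic on the closed disc. The only poles of $\varphi$ in the disc are $\pm\alpha$. They are simple, and both have the residue $\mathrm i\kappa a/(\sigma(1+\alpha^{-2}))$. We integrate $(\varphi-\psi)B$ over the unit circle, on which $|B|=1$, and obtain
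\begin{equation}\label{eq:res}
\frac1{2\pi}\int_0^{2\pi}|\varphi-\psi|(a,\sigma\sin\vartheta)\,d\vartheta
\ge\frac{2\kappa a\,|B(\alpha)|}{\sigma(1+\alpha^{-2})}\ge\kappa^{-2\ell}|B(\alpha)| .
\end{equation}
Here we used $\kappa^{-2\ell}\le a/\sigma\le1/4$, which also gives $\alpha^{-2}\le e^{1/2}$.

The $j$-th factor of $B(\alpha)$ equals
\[
\frac{1-q_j}{1+q_j},\qquad\text{where}\qquad q_j=\frac{\tanh\xi}{\tanh\eta_j}\le\frac a\sigma+\frac a{h_j}\le\frac34 .
\]
Since $(1-q)/(1+q)\ge e^{-3q}$ on $[0,3/4]$,
\begin{equation}\label{eq:B}
|B(\alpha)|\ge\exp\Big(-\frac{3ka}\sigma-3\sum_{j=1}^k\frac a{h_j(a)}\Big).
\end{equation}

We now choose $a$. For $\tau_j>0$ and $t=a/\sqrt{\tau_j}$, formula~\eqref{eq:h} gives $a/h_j\le\min\{t,1/\kappa,1/(\kappa t)\}$. As $a$ runs through $\mathcal A$, the values of $t$ form a geometric sequence with ratio $\kappa$. To the sum of the $a/h_j(a)$, those with $t\le1/\kappa$ contribute at most $2/\kappa$, and so do those with $t\ge1$. At most one value lies in between. Thus $\sum_{a\in\mathcal A}a/h_j(a)\le5/\kappa$ for every $j$, and some $a\in\mathcal A$ satisfies $\sum_ja/h_j(a)\le5k/(\kappa\ell)$. Also $a/\sigma\le\kappa^{-\ell-1}\le1/(\kappa\ell)$. This value of $a$ has probability $1/\ell$, and $\ell^{-1/2}\ge\kappa^{-\ell}$. So the first claim follows from~\eqref{eq:res}, \eqref{eq:B} and the Cauchy-Schwarz inequality. For the second claim take $a=\kappa^{2\ell}$.
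\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$ and let $k,\ell\ge1$ be integers. For every proximal method making at most $k$ calls there is an instance of~\eqref{eq:PB} with a $1$-strongly convex quadratic $f$ and with
\[
\|\A\|=1,\qquad\omega(\delta)\le\kappa\delta\ \text{ for all }\delta,\qquad\gamma\le\kappa^{6\ell},\qquad\Delta\le1,
\]
on which the output $x^{\rm out}$ satisfies
\[
\|x^{\rm out}-\hat x\|\ge\kappa^{-6\ell}\exp\big(-18k/(\kappa\ell)\big).
\]
If the method uses only $\tau=0$, then $\|x^{\rm out}-\hat x\|\ge\kappa^{-6\ell}\exp(-3k\kappa^{-2\ell})$.
\end{theorem}
\begin{proof}
We may assume that exactly $k$ calls are made. Let $D=\ell(2k+1)+1$ and $m=D^2+2k+2$. Write $x=(u,v)\in\RR^m\times\RR^m$, let $\A x=u$, and fix $b$ with $\|b\|=\kappa^{-3\ell}$. While the method runs, we build a linear isometry $Q$ from a growing subspace of $L^2(\nu)$ into $\RR^m$. We start with any isometry on $E_0$ that maps the constant function $1$ to $b/\|b\|$. Every extension of $Q$ obeys the following rule. The orthogonal complement of the old domain in the new one is mapped to vectors orthogonal to both halves of all queries $d$ made so far, and to the second half $v^{\rm out}$ of the output once it is known. The domain will never have dimension above $D^2+1$, so there is enough room.

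At the $j$-th call $((d',d''),\tau_j)$, the map $Q$ is defined on $E_{j-1}$. Write $d'=Qg'+e'$ and $d''=Qg''+e''$ with $g',g''\in E_{j-1}$ and $e',e''\perp QE_{j-1}$. The two components $\psi',\psi''$ of $(W+\tau_jI)^{-1}(g',g'')^\top$ lie in $E_j$. We extend $Q$ to $E_j$ and answer with
\begin{equation}\label{eq:answer}
x=(Q\psi',Q\psi'')+(e',e'')/(1+\tau_j)
\end{equation}
and the function value $\frac12\scp{d-\tau_jx}{x}$. By the rule, $e'$ and $e''$ stay orthogonal to the range of $Q$ under all extensions. After the method has stopped, we extend $Q$ to $E=E_k+\RR\varphi$, which has dimension at most $D$.

The Gram matrix of a basis of $E$ is the $\nu$-integral of a continuous function on the compact set $\Theta$. By Carath\'eodory's theorem, there is a probability measure $\nu'$ on $\Theta$, supported on at most $D^2+1$ points, that induces the same inner product on $E$. We regard $E$ as a subspace of $L^2(\nu')$ and extend $Q$ to all of $L^2(\nu')$. With $\Pi=I-QQ^*$, define
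\[
f(u,v)=\frac12\int(Q^*u,Q^*v)\,W\,(Q^*u,Q^*v)^\top d\nu'+\frac12\|\Pi u\|^2+\frac12\|\Pi v\|^2 .
\]
The answers~\eqref{eq:answer} and the reported values are exactly those of the oracle~\eqref{eq:oracle} for this $f$. So the method has the same run on $f$.

By~\eqref{eq:W}, $f$ is $1$-strongly convex. Its solution map is $x(b')=(b',Q(\varphi\cdot Q^*b'))$, a linear map of norm at most $(1+\kappa^2/4)^{1/2}\le\kappa$. Again by~\eqref{eq:W}, $\Psi$ is $\kappa^{-6\ell}$-strongly convex. Hence $\gamma\le\kappa^{6\ell}$, and $\Delta\le\gamma\|\nabla\Psi(0)\|^2=\gamma\|b\|^2\le1$. Finally, the rule gives $Q^*v^{\rm out}\in E_k$, so that
\[
\|x^{\rm out}-\hat x\|\ge\big\|Q^*v^{\rm out}-\|b\|\varphi\big\|_{L^2(\nu')}\ge\|b\|\dist_{L^2(\nu)}(\varphi,E_k).
\]
Lemma~\ref{lem:rational} completes the proof.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $\kappa\ge2$, $\Gamma\in[\kappa^6,\infty]$ and $0<\eps\le\kappa^{-12}$. Consider all instances of~\eqref{eq:PB}, in all dimensions, with $\|\A\|=1$, $\omega(\delta)\le\kappa\delta$ for all $\delta$, $\gamma\le\Gamma$ and $\Delta\le1$. Let $k_*$ be the least number of calls with which a proximal method achieves $\|x^{\rm out}-\hat x\|\le\eps$ on all of them. Then
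\[
\frac{\kappa}{C\log\kappa}\,\log\Big(\min\Big\{\Gamma,\frac1\eps\Big\}\Big)\log\frac1\eps
\ \le\ k_*\ \le\
C\kappa\,\log\Big(\min\Big\{\Gamma,\frac1\eps\Big\}\Big)\log\frac1\eps .
\]
For $\Gamma=\infty$, a method that uses only $\tau=0$ needs at least $\eps^{-1/3}/(4e)$ calls.
\end{corollary}
\begin{proof}
For the upper bound use Theorem~\ref{thm:fixed} with $M=S=1$ and $H=\kappa$. The algorithm is then deterministic, and $\delta_0\le\sqrt2$ by~\eqref{eq:basic}.

For the lower bound let $\ell$ be the largest integer with $\kappa^{6\ell}\le\min\{\Gamma,\eps^{-1/2}\}$. Then $\ell\ge1$ and $\ell\ge\log(\min\{\Gamma,1/\eps\})/(24\log\kappa)$. Theorem~\ref{thm:lower} gives $\eps\ge\sqrt\eps\,\exp(-18k_*/(\kappa\ell))$, that is, $k_*\ge\frac{\kappa\ell}{36}\log(1/\eps)$.

For the last claim apply the second bound of Theorem~\ref{thm:lower} with $2$ in place of $\kappa$ and with $k\le4^\ell\le4k$. The error after $k$ calls is then at least $(4ek)^{-3}$.
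\end{proof}

\section{Conclusions}\label{sec:concl}
The cost of solving~\eqref{eq:PB} by block steps is governed by the sensitivity of the primal solution to the right-hand side. The PL constant of the dual function matters only through its logarithm, and it may be infinite. For problems with a fixed condition number the optimal proximal complexity is $\Theta(\log^2(1/\eps))$, and it is attained by a restart scheme for the accelerated Bregman-Kaczmarz method.

Several questions remain. The two bounds of Corollary~\ref{cor:lower} differ by a factor $\log\kappa$, and our lower bound covers deterministic methods with a single block. The analysis assumes exact arithmetic and exact proximal steps. We have not optimized the constants, and we make no claim about numerical performance.

\end{document}
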